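# The Limits of Safe Gaussian Estimation with Monotone Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An estimate computed from incomplete data is *safe* if its log-likelihood on the full data-set is at least that of the complete-case estimate, whatever the hidden values are. Bertazzi proved that Gaussian maximum likelihood is safe when one block is missing. For monotone samples with several steps, he conjectured that the maximum contrastive pessimistic likelihood (MCPL) estimate strictly improves on the one-block estimate. We characterize the MCPL estimate, derive an exact test for the conjectured inequality, and show that it fails on an open set of data-sets.

We then determine what any estimator can achieve. Consider $n$ Gaussian observations of fixed dimension, missing completely at random, with a positive fraction in each step. We find the limiting minimax Kullback–Leibler risk among estimators that lose at most $b_n$ in log-likelihood in the worst case. If $b_n=o(\sqrt n)$, none improves on the one-block estimate to first order. If $b_n$ is finite and $b_n/\sqrt n\to\infty$, exactly half of the further gain of maximum likelihood on the conditional covariance remains out of reach.

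Finally, for Gaussian data of growing dimension in which the always observed block is relatively small, the conjectured inequality has a sharp threshold, described by a parabola.

**Keywords:** safe estimation, contrast, pessimism, monotone sample, minimax lower bound.

## 1. Outline of the Paper

Contrastive pessimistic estimation was introduced by Loog [15] for semi-supervised classification and carried over to missing data in [4, 14]. The idea is to compare a candidate with the complete-case estimate on the least favorable completion of the data.

Bertazzi [4, Chapter 6] studied this approach for the Gaussian family. With one missing block, it returns Anderson's maximum likelihood (ML) estimate, so safety costs nothing. With several nested blocks, one can reduce the sample to a single missing block by discarding part of it. The resulting *one-block estimate* is safe. Conjecture 6.6 of [4] asserts that the discarded values always allow a strict further improvement, and Section 7.4 of [4] asks for a characterization of the solution. This leads to our first question.

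> *For which monotone samples can the one-block estimate be improved on every completion?*

Section 3 gives the characterization and a necessary and sufficient condition, which disproves the conjecture.

A negative answer for one method leaves room for other methods and for weaker guarantees. Our second question covers both.

> *How accurate can an estimator be if its worst-case loss in log-likelihood must stay within a given budget?*

Theorem 4.3 gives matching asymptotic lower and upper bounds, including the constant, for Gaussian data of fixed dimension with proportional steps. A budget of order $\sqrt n$ is needed before the discarded values reduce the limiting risk, and no finite budget gives the accuracy of ML. Example 4.6 shows that a single additional incomplete observation can raise the best attainable risk by a factor proportional to the dimension.

Section 5 returns to the first question for Gaussian data of growing dimension. When the always observed block is relatively small, it locates the threshold above which the conjectured inequality becomes true with high probability.

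## 2. Preliminaries on Monotone Samples and Safe Estimation

### 2.1. Monotone Samples

We have $n$ observations in $\mathbb R^D$, divided into steps $k=0,\dots,K$, where $K\ge2$. Step $k$ contains $M_k\ge1$ observations, of which the first $d_k$ components are seen, with
$$D=d_0>d_1>\dots>d_K\ge1 .$$
There are $N=M_0$ complete and $M=n-N$ incomplete observations. In all probabilistic statements the pattern is fixed in advance, so the data are missing completely at random.

We write an observation $x$ as $z=(1,x)$, with indices $0,\dots,D$. The subscript $[k]$ restricts a vector or a square matrix to the indices $0,\dots,d_k$. The index set $y=\{d_K+1,\dots,D\}$ contains the components that are sometimes hidden. Define
$$A_k=\sum_{j\text{ in step }k}(z_j)_{[k]}(z_j)_{[k]}^T,\qquad S_k=\sum_{l\le k}(A_l)_{[k]} .$$
We assume $S_0\succ0$ throughout. Norms and inner products are Euclidean for vectors and Frobenius for matrices.

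We identify a nondegenerate Gaussian with its moment matrix $\theta=\mathbb E\,zz^T$. The parameter space $\Theta$ consists of the positive definite matrices with $\theta_{00}=1$. Up to a constant, the log-density is $-\frac12z^T\theta^{-1}z-\frac12\log\det\theta$. Hence
$$2\,\mathrm{KL}(\theta\|\theta')=\sum_i\phi(\lambda_i),\qquad \phi(\lambda)=\lambda-1-\log\lambda, \tag{2.1}$$
where the $\lambda_i$ are the eigenvalues of $\theta'^{-1}\theta$.

A Gaussian is also determined by the regressions of each component $i\ge1$ on the components $0,\dots,i-1$. If $a_i$ is the coefficient vector, $v_i$ the residual variance and $\theta_{<i}$ the leading block on these indices, then
$$\theta_{<i,i}=\theta_{<i}\,a_i,\qquad \theta_{ii}=a_i^T\theta_{<i}\,a_i+v_i . \tag{2.2}$$

Three estimates will be used repeatedly.

- The complete-case estimate is $\hat\theta_C=S_0/N$.
- The ML estimate $\hat\theta_{ML}$ fits regression $i$ on all observations in which component $i$ is seen [2, 8].
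- The one-block estimate $\hat\theta_{1B}$ fits the regressions $i\le d_K$ on all observations and the others on the complete ones.

A lower triangular affine change of coordinates preserves the pattern and the KL divergence, and commutes with these three estimates. It also preserves the contrasts defined below. We use it to *standardize*, that is, to assume that the true parameter is $I$.

### 2.2. Contrast and Pessimism

Let the hidden part of each observation follow an arbitrary distribution with finite second moments, and put $\tau=\frac1n\sum_j\mathbb E\,z_jz_j^T$. The *constraint set* $\mathscr C\subset\Theta$ consists of all matrices obtained in this way. The expected difference between the full-data log-likelihoods of $\theta$ and $\hat\theta_C$ is
$$\begin{aligned}CL(\theta,\tau)&=\tfrac n2\langle\hat\theta_C^{-1}-\theta^{-1},\tau\rangle-\tfrac n2\log\det(\hat\theta_C^{-1}\theta)\\&=n\,\mathrm{KL}(\tau\|\hat\theta_C)-n\,\mathrm{KL}(\tau\|\theta).\end{aligned} \tag{2.3}$$
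Set $CPL(\theta)=\inf_{\tau\in\mathscr C}CL(\theta,\tau)$. The infimum is the same if only point masses are allowed, or only densities as in [4].

**Definition 2.1.** *The MCPL estimate $\hat\theta_{CP}$ is the maximizer of $CPL$. For $0\le b<\infty$, an estimator $\tilde\theta$ is $b$-safe if $CPL(\tilde\theta)\ge-b$ on every data-set.*

The log-density ratio of $\hat\theta_{1B}$ to $\hat\theta_C$ involves only the first $d_K$ components. Therefore, as observed in [4],
$$CL(\hat\theta_{1B},\tau)=\gamma:=n\,\mathrm{KL}\big(S_K/n\,\|\,(\hat\theta_C)_{[K]}\big)\ge0\qquad\text{for all }\tau\in\mathscr C. \tag{2.4}$$
Writing $L$ for the log-likelihood and $\mathscr D_{full}$ for the data-set with its hidden values restored, Conjecture 6.6 of [4] states that
$$L(\hat\theta_{CP}\,|\,\mathscr D_{full})>L(\hat\theta_{1B}\,|\,\mathscr D_{full}). \tag{2.5}$$

### 2.3. Preexisting Results

The closest result is the weak form of (2.5), proved in [4]. In classification, Krijthe and Loog [13] showed that decreasing margin-based losses admit no safe improvement. Stoye [18] found that, under minimax regret with a positive fraction of missing outcomes, additional observations eventually have no value for treatment choice. Semidefinite programs for covariance matrices with missing data appear in [5, 10], for testing the missingness mechanism and for sensitivity analysis. These works do not determine the risk attainable under a worst-case likelihood constraint. The tools we borrow are credited where they are used.

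## 3. The MCPL Estimate for a Monotone Sample

### 3.1. The Constraint Set

We first describe $\mathscr C$ without reference to the hidden values. The following lemma is a second-moment variant of the staircase completion theorems of Arveson [3] and Parrott [16].

**Lemma 3.1.** *A symmetric matrix $\tau$ belongs to $\mathscr C$ if and only if*
$$n\tau_{[K]}=S_K\qquad\text{and}\qquad n\tau_{[k]}\succeq S_k\quad\text{for }k=0,\dots,K-1 .$$

*Proof.* If $\tau\in\mathscr C$, then $n\tau_{[k]}-S_k$ is the contribution of the steps after $k$ to the block $[k]$. It is positive semidefinite, and it vanishes for $k=K$.

Conversely, we complete the steps in order. Let $U_k$ be $n\tau$ minus the sum of $zz^T$ over the completed steps $0,\dots,k$. Then $U_0=n\tau-S_0\succeq0$.

Suppose that $U_{k-1}\succeq0$. The generalized Schur decomposition gives
$$U_{k-1}=J\,(U_{k-1})_{[k]}\,J^T+Q,\qquad J=\begin{pmatrix}I\\B\end{pmatrix},$$
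where $Q\succeq0$ is supported on the indices above $d_k$. The first $d_k$ components of the earlier steps are observed, so $(U_{k-1})_{[k]}=n\tau_{[k]}-S_k+A_k$. Complete each observation of step $k$ as $z=Jz_{[k]}$. Then
$$U_k=J\,(n\tau_{[k]}-S_k)\,J^T+Q\succeq0 .$$
At the last step $U_K=Q$. Adding centered noise with covariance $Q/M_K$ to each observation of step $K$ changes only hidden components and yields exactly $\tau$. □

### 3.2. Solving the Minimax Problem

The next argument is the usual one for information projections [6]. Projection onto a constraint set was used for safe least squares classification in [12].

**Theorem 3.2.** *The MCPL estimate exists, is unique, and equals*
$$\hat\theta_{CP}=\operatorname*{arg\,min}_{\tau\in\mathscr C}\mathrm{KL}(\tau\|\hat\theta_{1B}),$$
*where $\mathscr C$ is given by Lemma 3.1. The infimum over all completions of $L(\hat\theta_{CP}|\mathscr D_{full})-L(\hat\theta_{1B}|\mathscr D_{full})$ is $n\,\mathrm{KL}(\hat\theta_{CP}\|\hat\theta_{1B})$.*

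*Proof.* The set $\mathscr C$ is nonempty, closed and convex, and its elements dominate $S_0/n\succ0$. The objective is strictly convex and has compact sublevel sets, so it has a unique minimizer $\hat\tau$. Its gradient there is $\frac12(\hat\theta_{1B}^{-1}-\hat\tau^{-1})$.

By (2.3) and (2.4), for $\tau\in\mathscr C$,
$$CL(\theta,\tau)=\gamma+n\,\mathrm{KL}(\tau\|\hat\theta_{1B})-n\,\mathrm{KL}(\tau\|\theta).$$
For $\theta=\hat\tau$, the right-hand side is affine in $\tau$ with gradient $\frac n2(\hat\theta_{1B}^{-1}-\hat\tau^{-1})$. By first-order optimality it is minimized over $\mathscr C$ at $\hat\tau$. Thus $CPL(\hat\tau)=\gamma+n\,\mathrm{KL}(\hat\tau\|\hat\theta_{1B})$. For $\theta\ne\hat\tau$,
$$CPL(\theta)\le CL(\theta,\hat\tau)=CPL(\hat\tau)-n\,\mathrm{KL}(\hat\tau\|\theta)<CPL(\hat\tau).$$
The last claim follows by subtracting (2.4). □

### 3.3. The Exact Condition for Strict Improvement

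Let $Z_0$ be the matrix whose rows are the $N$ complete vectors $z$, and let $X_0$ consist of its columns $0,\dots,d_K$. Let $X_1$ contain these same columns for the $M$ incomplete observations.

For $w\in\mathbb R^{D+1}$, write $Z_0w=X_0c+r$ with $X_0^Tr=0$. Under $\hat\theta_{1B}$, the conditional mean and variance of $w^Tz$ given $z_{[K]}$ are $c^Tz_{[K]}$ and $\|r\|^2/N$. It follows that
$$w^T(n\hat\theta_{1B}-S_0)\,w=\|X_1c\|^2+\frac MN\|r\|^2 . \tag{3.1}$$

**Corollary 3.3.** *If*
$$S_k\preceq n\,(\hat\theta_{1B})_{[k]}\qquad\text{for }k=1,\dots,K-1, \tag{3.2}$$
*then $\hat\theta_{CP}=\hat\theta_{1B}$, and (2.5) fails for every completion. Otherwise (2.5) holds for every completion.*

*Proof.* By Theorem 3.2, we only need to decide whether $\hat\theta_{1B}\in\mathscr C$. The equality in Lemma 3.1 holds by construction, and the inequality for $k=0$ follows from (3.1). The remaining inequalities are (3.2). □

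**Example 3.4.** Take the complete observations $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$, $(-1,-1,1)$ and the incomplete observations $(0,t,*)$, $(1,*,*)$, $(-1,*,*)$. Then $\hat\theta_{1B}=\mathrm{diag}(1,6/7,1,1)$ and
$$7(\hat\theta_{1B})_{[1]}-S_1=\begin{pmatrix}2&0&-t\\0&2&0\\-t&0&3-t^2\end{pmatrix}.$$
Thus (2.5) holds exactly when $t^2>2$. For $t^2<2$ the matrix is positive definite, so the conjecture fails on an open set of data-sets.

Such failures are typical in large samples.

**Corollary 3.5.** *Fix $d_0,\dots,d_K$. Let the observations be i.i.d. from any distribution with a finite, nonsingular covariance matrix. If $N\to\infty$ and $\liminf M_K/n>0$, then $\hat\theta_{CP}=\hat\theta_{1B}$ with probability tending to one.*

*Proof.* Let $\theta=\mathbb E\,zz^T$. By the law of large numbers, for $k<K$,
$$(\hat\theta_{1B})_{[k]}-\frac{S_k}n=\frac{M_{k+1}+\dots+M_K}{n}\,\theta_{[k]}+o_P(1).$$
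This is positive definite with probability tending to one. □

**Observation 3.6.** Appendix B of [4] leaves open whether the ML estimate solves the minimax problem. If $A_K\succ0$, it does so only when $\hat\theta_{ML}=\hat\theta_{1B}$. Indeed, the likelihood equations [19] say that $n\hat\theta_{ML}$ is the sum of the conditional expectations of $z_jz_j^T$ under $\hat\theta_{ML}$. Step $K$ contributes a positive definite matrix to this sum, so all inequalities of Lemma 3.1 are strict at $\hat\theta_{ML}$. If the two estimates differ, a small move towards $\hat\theta_{1B}$ stays in $\mathscr C$ and lowers the objective of Theorem 3.2.

## 4. The Best Accuracy under a Safety Budget

In this section the observations are i.i.d. Gaussian and $d_0,\dots,d_K$ are fixed. Unless stated otherwise, we assume that
$$M_k/n\to\rho_k>0\quad(k=0,\dots,K),\qquad b_n/\sqrt n\to\beta\in[0,\infty], \tag{4.1}$$
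where each budget $b_n$ is finite. We study the minimax risk
$$\mathscr R_n(b_n)=\inf_{\tilde\theta\ b_n\text{-safe}}\ \sup_{\theta\in\Theta}\ 2n\,\mathbb E_\theta\,\mathrm{KL}(\theta\|\tilde\theta).$$
The divergence is the excess log-loss on a new observation, so this risk measures performance on unseen data.

### 4.1. The Limiting Set of Safe Estimates

Let $\mathbb H$ be the space of symmetric matrices $h$ with $h_{00}=0$. Define
$$\sigma(h)=\frac12\sum_{k=1}^K\rho_k\sup_{J_k}\big\{\operatorname{tr}h-\operatorname{tr}(J_k^ThJ_k)\big\},$$
where $J_k$ ranges over the $(D+1)\times(d_k+1)$ matrices whose top block is the identity. The function $\sigma$ is sublinear and lower semicontinuous.

Let $o$ and $u$ be the observed and hidden indices of step $k$. The $k$-th supremum is at least $\operatorname{tr}h_{uu}$. If $h_{yy}\succ0$, it equals
$$\operatorname{tr}h_{uu}+\operatorname{tr}(h_{ou}h_{uu}^{-1}h_{uo}).$$

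Now put
$$\mathscr H_\beta=\{h\in\mathbb H:\ h_{yy}\succeq0,\ \sigma(h)\le\beta\}.$$
This set is closed and convex, and we denote the projection onto it by $\Pi_\beta$. The set $\mathscr H_0$ is the subspace of matrices supported on the block $[K]$. The set $\mathscr H_\infty$ is the cone $\{h_{yy}\succeq0\}$.

**Lemma 4.1.** *Consider a deterministic sequence of data-sets with $A_k/n\to\rho_kI$ for all $k$. Let*
$$\mathscr H^{(n)}=\{\sqrt n(\theta-\hat\theta_C):\ \theta\in\Theta,\ CPL(\theta)\ge-b_n\}.$$

*i. Every limit point of a sequence $h_n\in\mathscr H^{(n)}$ lies in $\mathscr H_\beta$.*

*ii. If $\beta>0$, every $h$ in a dense subset of $\mathscr H_\beta$ lies in $\mathscr H^{(n)}$ for all large $n$.*

*Proof.* Let $\theta_n=\hat\theta_C+h_n/\sqrt n$ with $h_n\to h$. Since $\hat\theta_C\to I$,
$$\Delta_n:=\sqrt n(\hat\theta_C^{-1}-\theta_n^{-1})\to h,\qquad \sqrt n\log\det(\hat\theta_C^{-1}\theta_n)\to\operatorname{tr}h .$$
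By (2.3),
$$\frac{CPL(\theta_n)}{\sqrt n}=\frac1{2n}\sum_{j=1}^n\inf z_j^T\Delta_nz_j-\frac12\operatorname{tr}h+o(1), \tag{4.2}$$
where each infimum is over the hidden components of $z_j$.

For (i), an observation in step $K$ has a finite infimum only if $(\Delta_n)_{yy}\succeq0$. Hence $h_{yy}\succeq0$. Next, complete step $k$ by $z=J_kz_{[k]}$ for fixed matrices $J_k$, pass to the limit, and optimize over them. This gives $\limsup CPL(\theta_n)/\sqrt n\le-\sigma(h)$, so $\sigma(h)\le\beta$.

For (ii), take $h_n=h$ with $h_{yy}\succ0$. For large $n$, the infima in (4.2) are attained at $z_u=-(\Delta_n)_{uu}^{-1}(\Delta_n)_{uo}z_o$. Therefore $CPL(\theta_n)/\sqrt n\to-\sigma(h)$, and $h\in\mathscr H^{(n)}$ eventually if $\sigma(h)<\beta$.

Such points are dense. Let $P$ be the coordinate projection onto $y$, so that $\sigma(P)\le D/2$. For $h\in\mathscr H_\beta$ and $\delta\in(0,1)$, the point $(1-\delta)h+\varepsilon P$ has both required properties for all small $\varepsilon>0$. □

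### 4.2. The Fluctuations of the ML Estimate

Let $\pi_i=\sum_{k:\,d_k\ge i}\rho_k$ be the limiting fraction of observations in which component $i$ is seen, and put
$$\omega_i=\frac1{\rho_0}-\frac1{\pi_i}.$$
Let $G$ and $W$ be independent centered Gaussian matrices in $\mathbb H$. Their entries with $i\ge1$ and $0\le j\le i$ are independent, with
$$\operatorname{Var}G_{ij}=\frac{1+\delta_{ij}}{\pi_i},\qquad \operatorname{Var}W_{ij}=(1+\delta_{ij})\,\omega_i .$$

**Lemma 4.2.** *Let the true parameter be $I$, and assume only that $M_k/n\to\rho_k$ with $\rho_0>0$. Then, in distribution,*
$$\sqrt n\,\big(\hat\theta_{ML}-I,\ \hat\theta_{ML}-\hat\theta_C,\ \hat\theta_{1B}-\hat\theta_C\big)\to(G,\ W,\ \Pi_0W),$$
*where $\Pi_0$ keeps only the block $[K]$. Every moment of $n\,\mathrm{KL}(I\|\hat\theta_{ML})$ and of $n\,\mathrm{KL}(\hat\theta_{ML}\|\hat\theta_C)$ is bounded for large $n$.*

*Proof.* Linearize the least squares formulas and (2.2) at $a_i=0$, $v_i=1$. For $j\le i$, this shows that $(\hat\theta_{ML})_{ij}$ is, up to $O_P(1/n)$, the average of $z_iz_j$ over the observations used in regression $i$. The same holds for $\hat\theta_{1B}$ and $\hat\theta_C$.

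The products $z_iz_j$ are uncorrelated and have variance $1+\delta_{ij}$. Moreover, a sample average is uncorrelated with its difference from a subsample average. The central limit theorem gives the first claim.

For either $\hat\theta=\hat\theta_{ML}$ or $\hat\theta=\hat\theta_C$, each $\hat v_i$ is a scaled chi-squared variable. Each $\hat a_i$ is conditionally Gaussian, with the inverse Gram matrix as covariance. By the standard chi-squared and inverse Wishart moment bounds, $\sqrt n\,\hat a_i$, $\sqrt n(\hat v_i-1)$ and $1/\hat v_i$ have bounded moments of every order for large $n$.

The entries of $\hat\theta$ are polynomials in $(\hat a_i,\hat v_i)$, and those of $\hat\theta^{-1}$ are polynomials in $(\hat a_i,1/\hat v_i)$. So the same bounds hold for $\sqrt n(\hat\theta-I)$ and $\hat\theta^{-1}$. Finally, adding the reverse divergence gives
$$2\,\mathrm{KL}(\theta\|\theta')\le\langle\theta'^{-1}-\theta^{-1},\theta-\theta'\rangle\le\|\theta^{-1}\|\,\|\theta'^{-1}\|\,\|\theta-\theta'\|^2,$$
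and Hölder's inequality completes the proof. □

We will also use the following consequence of (2.1). If $\theta_n\to I$, then $n\,\mathrm{KL}(\theta_n\|\theta_n')$ is bounded if and only if $\sqrt n(\theta_n-\theta_n')$ is bounded, and in that case
$$2n\,\mathrm{KL}(\theta_n\|\theta_n')=\tfrac n2\|\theta_n-\theta_n'\|^2+o(1). \tag{4.3}$$
In particular, the risk of the ML estimate tends to
$$R_{ML}=\tfrac12\,\mathbb E\|G\|^2=\sum_{i=1}^D\frac{i+1}{\pi_i}.$$

### 4.3. The Minimax Risk

**Theorem 4.3.** *For i.i.d. Gaussian observations of fixed dimension satisfying (4.1),*
$$\lim_{n\to\infty}\mathscr R_n(b_n)=R(\beta):=R_{ML}+\tfrac12\,\mathbb E\,\|W-\Pi_\beta W\|^2 .$$
*The limit is attained by*
$$\theta^*=\operatorname*{arg\,min}\big\{\mathrm{KL}(\hat\theta_{ML}\|\theta):\ CPL(\theta)\ge-b_n\big\}.$$

*Proof.* We begin with the lower bound. Take a prior under which the pairs $(a_i,v_i)$ are independent, with $1/v_i\sim\chi^2_4$ and $a_i\,|\,v_i\sim\mathcal N(0,v_iI)$. Let $\bar\theta$ be the posterior mean of $\theta$.

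The difference $\mathrm{KL}(\theta\|\tilde\theta)-\mathrm{KL}(\theta\|\bar\theta)$ is affine in $\theta$. Hence every estimator satisfies
$$\mathbb E\big[\mathrm{KL}(\theta\|\tilde\theta)\,\big|\,\text{data}\big]=\mathbb E\big[\mathrm{KL}(\theta\|\bar\theta)\,\big|\,\text{data}\big]+\mathrm{KL}(\bar\theta\|\tilde\theta).$$
It follows that $\mathscr R_n(b_n)$ is at least the prior average of
$$\mathbb E_\theta\big[2n\,\mathrm{KL}(\theta\|\bar\theta)+F_n\big],\qquad F_n=\inf_{CPL(\theta')\ge-b_n}2n\,\mathrm{KL}(\bar\theta\|\theta'). \tag{4.4}$$

Fix the true $\theta$. The likelihood factorizes over the regressions, so the pairs $(a_i,v_i)$ have independent normal–inverse-gamma posteriors. The posterior mean of $a_i$ is the ridge estimate with penalty one. The posterior mean of $v_i$ is one plus the penalized residual sum of squares, divided by the number of observations plus two.

Both means differ from their ML counterparts by $O_P(1/n)$, and the posterior covariance of $a_i$ is $O_P(1/n)$. Taking posterior expectations in (2.2) and using independence gives, by induction on $i$,
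$$\bar\theta=\hat\theta_{ML}+O_P(1/n).$$

Now standardize. All quantities in (4.4) are functions of $(A_0,\dots,A_K)$, by Lemma 3.1. By Skorokhod's representation, we may assume that almost surely $A_k/n\to\rho_kI$, $\sqrt n(\bar\theta-\hat\theta_{ML})\to0$, and the convergence in Lemma 4.2 holds. Then $2n\,\mathrm{KL}(I\|\bar\theta)\to\frac12\|G\|^2$.

Along a subsequence on which $F_n$ is bounded, choose approximate minimizers $\theta_n'$. By (4.3), the matrices $\sqrt n(\theta_n'-\hat\theta_C)$ are bounded. Their limit points lie in $\mathscr H_\beta$ by Lemma 4.1(i). Thus
$$\liminf F_n\ge\tfrac12\|W-\Pi_\beta W\|^2 .$$
Fatou's lemma, first over the data and then over the prior, gives $\liminf\mathscr R_n(b_n)\ge R(\beta)$.

We turn to the upper bound. The feasible set defining $\theta^*$ is closed in $\Theta$ and contains $\hat\theta_C$, and the objective has compact sublevel sets. In the natural parameters of the Gaussian family, the feasible set is convex and the objective is strictly convex. So $\theta^*$ exists and is unique. It is $b_n$-safe and commutes with standardization, so it suffices to compute its risk at $I$.

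Use the same almost sure representation, and put $h_n=\sqrt n(\theta^*-\hat\theta_C)$. This sequence is bounded, because
$$\mathrm{KL}(\hat\theta_{ML}\|\theta^*)\le\mathrm{KL}(\hat\theta_{ML}\|\hat\theta_C). \tag{4.5}$$
Its limit points lie in $\mathscr H_\beta$. They are also at distance at most $\|W-\Pi_\beta W\|$ from $W$. For $\beta>0$ this follows from Lemma 4.1(ii) and (4.3). For $\beta=0$ it follows by comparison with $\hat\theta_{1B}$, which is feasible by (2.4). Hence $h_n\to\Pi_\beta W$, and
$$2n\,\mathrm{KL}(I\|\theta^*)\to\tfrac12\|G-(W-\Pi_\beta W)\|^2 .$$
Since $G$ is centered and independent of $W$, this limit has expectation $R(\beta)$.

It remains to check uniform integrability. Put $e=2\,\mathrm{KL}(I\|\hat\theta_{ML})$ and $f=2\,\mathrm{KL}(\hat\theta_{ML}\|\theta^*)$. Expanding (2.1) gives
$$2\,\mathrm{KL}(I\|\theta^*)=e+f+\big\langle\hat\theta_{ML}^{-1}-I,\ \hat\theta_{ML}^{1/2}(\theta^*)^{-1}\hat\theta_{ML}^{1/2}-I\big\rangle .$$
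Since $\phi(\lambda)\ge(\sqrt\lambda-1)^2$, we have $|\lambda-1|\le2\sqrt{\phi(\lambda)}+\phi(\lambda)$. The inner product is therefore at most $(2\sqrt e+e)(2\sqrt f+f)$. By (4.5) and Lemma 4.2, $2n\,\mathrm{KL}(I\|\theta^*)$ has a bounded second moment for large $n$. □

### 4.4. Small and Large Budgets

The two ends of the curve $R$ have closed forms. The factor $\frac12$ below comes from the symmetry that also gives the statistical dimension of the semidefinite cone [1].

**Corollary 4.4.** *Under the assumptions of Theorem 4.3,*
$$R(0)=R_{ML}+\sum_{i>d_K}(i+1)\,\omega_i,\qquad R(\infty)=R_{ML}+\frac12\sum_{i>d_K}(i-d_K)\,\omega_i .$$
*The value $R(0)$ is the limiting risk of $\hat\theta_{1B}$. For $0<\beta<\infty$,*
$$R_{ML}<R(\infty)<R(\beta)<R(0).$$

*Proof.* The first formula sums the variances of the entries of $W$ outside the block $[K]$. It agrees with the formula for $R_{ML}$ applied to the reduced sample, on which $\hat\theta_{1B}$ is the ML estimate.

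Next, $\|W-\Pi_\infty W\|^2$ is the sum of the squared negative eigenvalues of $W_{yy}$. Since $W$ and $-W$ have the same distribution, its expectation is
$$\tfrac12\,\mathbb E\|W_{yy}\|^2=\sum_{i>d_K}(i-d_K)\,\omega_i .$$

For the strict inequalities, let $i=d_K+1$. Then $\omega_i>0$, which proves the first. Since $\sigma(h)\ge\frac12\rho_K\operatorname{tr}h_{yy}$ on $\mathscr H_\infty$, we have $\Pi_\infty W\notin\mathscr H_\beta$ whenever $W_{ii}$ is large enough. This proves the second. If $W_{ii}>0$, a small increase of the $(i,i)$ entry of $\Pi_0W$ stays in $\mathscr H_\beta$ and reduces the distance to $W$. This proves the third. □

After standardization, the block $yy$ describes, to first order, the conditional covariance of the sometimes hidden components given the always observed ones. Its share of the advantage of ML over the one-block estimate is $\sum_{i>d_K}(i-d_K)\omega_i$. The largest budgets recover exactly half of this share, and all of the remaining advantage.

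The lower bound $R(\infty)$ needs much less than Theorem 4.3 assumes.

**Corollary 4.5.** *Let the observations be i.i.d. Gaussian of fixed dimension, with $M_k/n\to\rho_k$. Assume only $\rho_0>0$ and $M_K\ge1$. If $\mathbb P_\theta(CPL(\tilde\theta)>-\infty)\to1$ for every $\theta$, then*
$$\liminf_{n\to\infty}\ \sup_\theta\ 2n\,\mathbb E_\theta\,\mathrm{KL}(\theta\|\tilde\theta)\ \ge\ R_{ML}+\frac12\sum_{i>d_K}(i-d_K)\,\omega_i .$$

*Proof.* In Lemma 4.1(i), the conclusion $h_{yy}\succeq0$ used only a finite $CPL$ and one observation in step $K$. Repeat the lower bound of Theorem 4.3 with the constraint $CPL(\theta')>-\infty$ in $F_n$. Multiply $F_n$ by the indicator of $CPL(\tilde\theta)>-\infty$. This indicator tends to one in probability, so the conclusion from Fatou's lemma is unchanged. □

**Example 4.6.** Let $D\ge3$. Suppose that a fraction $\rho_0$ of the observations is complete and the others lack only the last component. There is one missing block, so ML is safe [4] and has limiting risk $R_{ML}$.

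Now add a single observation of which only the first component is seen. The value $R_{ML}$ does not change. By Corollary 4.5, however, every estimator with a finite worst-case loss now has asymptotic maximal risk at least
$$R_{ML}+\frac{(D-1)(D-2)}4\Big(\frac1{\rho_0}-1\Big).$$
As $\rho_0\to0$, the ratio of this bound to $R_{ML}$ tends to $1+\frac{(D-1)(D-2)}{4(D+1)}$.

## 5. A Threshold for Strict Improvement

Condition (3.2) becomes harder to satisfy as the dimension grows. For $1\le k<K$, put
$$m_k=M_1+\dots+M_k,\qquad s_k=\sqrt{N/n}\,\big(\sqrt M-\sqrt{m_k}\big).$$
The inequality $d_k>s_k^2$ says that the corner $(m_k,d_k)$ of the staircase of observed entries lies beyond the parabola
$$\sqrt{\frac mM}+\sqrt{d\Big(\frac1N+\frac1M\Big)}=1 .$$

For one pair of Wishart matrices in the proportional regime, this curve is a form of the spectral edge of Wachter [20], studied further by Johnstone [11]. Here we must also account for the refitted first block, and we allow arbitrary sample size ratios and any number of steps. The two lemmas we need are in Appendix A.

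**Theorem 5.1.** *Let the observations be i.i.d. Gaussian with $N>D$. Let $p_{imp}$ be the probability that (2.5) holds.*

*i. If $t_k:=\frac12(s_k-\sqrt{d_k}-\sqrt{d_K})-5\ge0$ for all $1\le k<K$, then*
$$p_{imp}\le2\sum_{k=1}^{K-1}e^{-t_k^2/2}.$$

*ii. Consider any sequence of patterns with $d_K/d_{K-1}\to0$, and let $\Lambda=\max_{1\le k<K}d_k/s_k^2$. Then $p_{imp}\to0$ if $\limsup\Lambda<1$, and $p_{imp}\to1$ if $\liminf\Lambda>1$.*

*Proof.* Standardize. Let $Z_k$ be the matrix with rows $z_{[k]}$ from steps $1,\dots,k$. By (3.1), the $k$-th inequality in (3.2) says that
$$\|Z_kw\|^2\le\|X_1c\|^2+\frac MN\|r\|^2 \tag{5.1}$$
for all $w$ supported on $0,\dots,d_k$. Here $Z_0w=X_0c+r$, as in Section 3.3.

For (i), define $\lambda>0$ by
$$\lambda\sqrt N=\sqrt{m_k}+\sqrt{n/N}\,(\sqrt{d_k}+5+t_k)=\sqrt M-\sqrt{n/N}\,(\sqrt{d_K}+5+t_k).$$
The two expressions agree by the definition of $t_k$. The second gives $\lambda^2\le M/N$, so $1+\lambda^2\le n/N$.

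Apply Lemma A.1 with parameter $\lambda$ to the first $d_k+1$ columns of $Z_0$ and to $Z_k$. Apply it again with parameter $1/\lambda$ to $X_1$ and $X_0$. With probability at least $1-2e^{-t_k^2/2}$, we obtain $\|Z_kw\|\le\lambda\|Z_0w\|$ for all $w$ as above and $\lambda\|X_0c\|\le\|X_1c\|$ for all $c$. On this event,
$$\|Z_kw\|^2\le\lambda^2\|X_0c\|^2+\lambda^2\|r\|^2\le\|X_1c\|^2+\frac MN\|r\|^2 .$$
A union bound and Corollary 3.3 prove (i).

For (ii), note that $d_{K-1}\to\infty$. If $\limsup\Lambda<1$, there is a $\delta>0$ such that eventually $t_k\ge\delta\sqrt{d_k}$ for all $1\le k<K$. The $d_k$ are distinct integers, so the bound in (i) tends to zero.

If $\liminf\Lambda>1$, choose $k$ attaining the maximum, and put $q=d_k-2d_K-1$. Then $q\to\infty$ and $q/d_k\to1$. The vectors $w$ supported on $d_K+1,\dots,d_k$ with $X_0^TZ_0w=0$ form a space of dimension at least $q$. Choose a $q$-dimensional subspace of it as a function of $(X_0,X_0^TZ_0)$. On this subspace, $c=0$ and $r=Z_0w$.

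Condition on $(X_0,X_0^TZ_0)$. In orthonormal coordinates, the maps $w\mapsto r$ and $w\mapsto Z_kw$ on this subspace are independent standard Gaussian matrices. They have $p=N-d_K-1\ge q$ and $m_k$ rows, respectively. With $\lambda=\sqrt{M/N}$, there is an $\varepsilon>0$ such that eventually
$$\lambda\sqrt p-\sqrt{m_k}\le\sqrt{1+\lambda^2}\,s_k\le(1-\varepsilon)\sqrt{(1+\lambda^2)\,q}.$$
By Lemma A.2, (5.1) fails with probability tending to one. □

**Observation 5.2.** We have $s_k\ge\frac12M_K\sqrt{N/(nM)}$. Hence, for Gaussian data of fixed dimension with $N$ proportional to $n$, the conjecture already fails with probability tending to one when $M_K/\sqrt n\to\infty$. The last step can be a vanishing fraction of the sample.

## 6. Conclusions

### 6.1. On the Cost of Safety

With one missing block, the Gaussian ML estimate is both safe and efficient. In the fixed-dimensional setting of Section 4, these properties are incompatible as soon as there are two blocks. The one-block estimate of [4] is asymptotically minimax among safe estimators, and it remains so if a loss of $o(\sqrt n)$ is tolerated.

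Larger budgets help, up to a limit. A finite worst-case loss forbids any increase of the conditional precision of the hidden components over its complete-case value. Sampling error calls for increases and decreases symmetrically, which explains the lost half.

### 6.2. Future Research

Theorem 5.1 locates the threshold exactly only when $d_K=o(d_{K-1})$. For a larger always observed block, Corollary 3.3 still decides each data-set, but we do not have the exact threshold in terms of the pattern. It also remains open how much risk safe estimators can remove above the threshold, since Theorem 4.3 concerns fixed dimension.

## A. Two Lemmas on Gaussian Matrices

In both lemmas, $A$ has $p\ge1$ rows, $B$ has $m\ge1$ rows, $\lambda>0$ and $\kappa=\sqrt{1+\lambda^2}$.

The first proof follows the comparison method for extreme singular values [7]. It uses Gordon's inequality [9] in the following form. Let $U_{ij}$ and $V_{ij}$ be continuous centered Gaussian processes on a product of compact sets. If $\mathbb E\,U_{ij}U_{i'j'}\ge\mathbb E\,V_{ij}V_{i'j'}$ for all indices, with equality when $i=i'$, then $\mathbb E\max_i\min_jU_{ij}\le\mathbb E\max_i\min_jV_{ij}$.

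**Lemma A.1.** *Let $A$ and $B$ have $d+1$ columns. Suppose their first columns consist of ones and all other entries are independent standard Gaussians. For $t\ge0$, with probability at least $1-e^{-t^2/2}$,*
$$F(A,B):=\max_{\|w\|=1}\big(\|Bw\|-\lambda\|Aw\|\big)\le\sqrt m-\lambda\sqrt p+\kappa(\sqrt d+5+t).$$

*Proof.* First let $A'$ and $B'$ be entirely Gaussian, and stack them into a matrix $\Gamma$. For unit vectors $u,v,w$, put $\eta=(-\lambda u,v)$, so that $\|\eta\|=\kappa$. Then $F(A',B')=\max_{w,v}\min_u\eta^T\Gamma w$.

Compare $\eta^T\Gamma w+\kappa g_0$ with $g_1^T\eta+\kappa g_2^Tw$, where the $g_l$ are independent standard Gaussians of the appropriate dimensions. The difference of their covariances is
$$(1-\langle w,w'\rangle)(\kappa^2-\langle\eta,\eta'\rangle)\ge0,$$
and it vanishes for $w=w'$. Gordon's inequality gives
$$\mathbb E\,F(A',B')\le\mathbb E\chi_m-\lambda\,\mathbb E\chi_p+\kappa\,\mathbb E\chi_{d+1}.$$

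We have $\mathbb E|\chi_l-\sqrt l|\le\mathbb E|\chi_l^2-l|/\sqrt l\le\sqrt2$. Rescaling the first columns of $A'$ and $B'$ to lengths $\sqrt p$ and $\sqrt m$ therefore changes $\mathbb EF$ by at most $\sqrt2(1+\lambda)$. By rotation invariance, the result has the distribution of $F(A,B)$. Thus
$$\mathbb E\,F(A,B)\le\sqrt m-\lambda\sqrt p+\kappa(\sqrt d+1)+\sqrt2(1+2\lambda),$$
and the last term is at most $4\kappa$. Since $F$ is $\kappa$-Lipschitz in the Gaussian entries, Gaussian concentration [7] completes the proof. □

The second proof adapts Gaussian bidiagonalization [17] to a pair of matrices.

**Lemma A.2.** *Let $A$ and $B$ be independent standard Gaussian matrices with $q$ columns. Consider any sequence of parameters with $p\ge q\to\infty$ and*
$$\lambda\sqrt p-\sqrt m\le(1-\varepsilon)\,\kappa\sqrt q$$
*for a fixed $\varepsilon\in(0,1)$. With probability tending to one, some $w$ satisfies $\|Bw\|>\lambda\|Aw\|$.*

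*Proof.* By passing to subsequences, we may assume that $m$ is bounded or tends to infinity.

If $m$ is bounded, then eventually $\lambda^2/\kappa^2\le(1-\varepsilon/2)^2q/p$. Let $g$ be the first row of $B$. The quantity
$$\max_{w\ne0}\frac{(g^Tw)^2}{(g^Tw)^2+\|Aw\|^2}$$
is the squared length of the projection of a fixed unit vector onto a uniformly random $q$-dimensional subspace of $\mathbb R^{p+1}$. It equals $(1+o_P(1))\,q/p$. So it exceeds $\lambda^2/\kappa^2$ with probability tending to one, which proves the claim in this case.

If $m\to\infty$, fix an integer $\ell>\varepsilon^{-2}$. For $i=1,\dots,\ell$, perform the following operations.

1. Rotate the rows with index at least $i$, separately in $A$ and in $B$, so that column $i$ vanishes below the diagonal. The diagonal entries are distributed as $\chi_{p-i+1}$ and $\chi_{m-i+1}$.
2. Let $\alpha_i$ and $\beta_i$ be the parts of row $i$ of $A$ and $B$ to the right of the diagonal. Put $\eta_i=(\beta_i-\lambda\alpha_i)/\kappa$ and $\xi_i=(\lambda\beta_i+\alpha_i)/\kappa$. These are independent standard Gaussian vectors.
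3. Rotate the columns with index above $i$, in both matrices together, so that $\eta_i$ becomes $\|\eta_i\|e_{i+1}$.

After stage $i$, the entries with both indices above $i$ are still independent standard Gaussians, since no rotation has depended on them. No rotation depends on the $\xi_i$ either, so these remain standard Gaussian. Later stages leave $\eta_i$ unchanged.

We have $\alpha_i=(\xi_i-\lambda\eta_i)/\kappa$ and $\beta_i=(\eta_i+\lambda\xi_i)/\kappa$. Hence the first $\ell$ columns of the two matrices vanish below row $\ell$, and their top blocks are
$$\sqrt p\,I-\frac{\lambda\sqrt q}\kappa E+O_P(1)\qquad\text{and}\qquad\sqrt m\,I+\frac{\sqrt q}\kappa E+O_P(1),$$
where $E$ is the $\ell\times\ell$ upper shift matrix.

Take $w=\ell^{-1/2}(1,\dots,1)$ on these columns, so that $\|Ew-w\|=\ell^{-1/2}$. Since $p\ge q$, the triangle inequality gives
$$\begin{aligned}\|Bw\|-\lambda\|Aw\|&\ge\sqrt m-\lambda\sqrt p+\kappa\sqrt q\,(1-\ell^{-1/2})-\kappa\,O_P(1)\\&\ge\kappa\big[(\varepsilon-\ell^{-1/2})\sqrt q-O_P(1)\big].\end{aligned}$$
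This is positive with probability tending to one. □
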